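# Strategyproof and Proportional Chore Division Against Nested Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who share chores can lie together and then trade assignments among themselves. I ask which coalitions a deterministic, strategyproof and proportional algorithm can guard against at the same time, when valuations are piecewise uniform and every chore must be assigned. For algorithms that accept arbitrary workloads, I show that a given family of coalitions can be guarded against if and only if any two of them are disjoint or nested. The algorithm that does so is Pareto efficient, makes polynomially many arithmetic operations, and adds at most $n-1$ cuts for $n$ players. For every fixed choice of workloads, including equal ones, two overlapping pairs cannot both be guarded against, and no coalition can be added to a full binary hierarchy.

## 1 Introduction

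In chore division, a divisible burden such as a roster of shifts has to be shared among players who disagree about which parts are unpleasant. A division is proportional if nobody, by their own measure, bears more than their assigned fraction of the whole. An algorithm is strategyproof if no single player gains by misreporting.

For general piecewise constant valuations, deterministic algorithms cannot have both properties, even when two players share a cake (Bu, Song and Tao, 2023). Much of the positive work therefore concerns piecewise uniform valuations, where every marginal value is $0$ or $1$. Chen et al. (2013) gave a strategyproof and envy-free cake cutting algorithm for this class, and Aziz and Ye (2014) proved that it is group strategyproof. That algorithm discards unwanted cake, which has no counterpart for chores. Bei, Huzhang and Suksompong (2020) removed the need for disposal with two players, for both cake and chores. Francis (2022) then gave the split rulership algorithm, which divides chores among any number of players with any workloads and is strategyproof, proportional and Pareto efficient.

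Split rulership begins with two players, who divide the right to refuse chores. Those same two players can cheat the rest. Let three players with equal workloads share $[0,18)$. Players 1 and 2 mind only $[6,18)$, and player 3 minds everything. Under split rulership, players 1 and 2 each pay $4$. If both claim to mind everything, player 2 receives $[0,6)$ and player 1 receives $[12,18)$. They then share the second interval and each pay $3$.

A designer often knows who is in a position to make such a deal: a couple, a household, the staff of one ward. This suggests a question that, to my knowledge, has not been asked. *Which families of coalitions can one proportional algorithm keep honest?*

The manipulation itself is familiar from other settings. Pápai (2000) studied players who misreport and then swap indivisible objects, and Schummer (2000) studied misreports bought with bribes. Ju (2004) restricted coalitions to the connected sets of a network, in problems where players can redistribute claims.

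### 1.1 My Results

Throughout, algorithms are deterministic, valuations are piecewise uniform, all chores are assigned, and coalitions may trade chores after lying unless stated otherwise. A family of coalitions is *laminar* if any two of its members are disjoint or nested.

Given a laminar family, I construct a proportional and Pareto efficient algorithm that no player and no coalition in the family can manipulate (Theorems 5 and 8). It works for all workloads. It uses polynomially many arithmetic operations and at most $n-1$ new cuts, whereas split rulership makes $2^{n-1}-1$ calls to its splitting step.

Conversely, if a family is not laminar, there are workloads for which no strategyproof and proportional algorithm guards against it, even an inefficient one (Theorem 11). For pairs, and for additions to a full binary hierarchy, the impossibility holds at every choice of workloads (Theorem 12). Finally, with at least three players, side payments alone defeat every strategyproof and proportional algorithm, without any trading of chores (Theorem 13).

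## 2 Preliminaries

I use the model of Francis (2022). A *segment* is a finite union of bounded intervals, and $|X|$ is its length. Finite sets of points affect no cost, so I take intervals to be of the form $[x,y)$, empty when $x\ge y$. After rescaling, the chores form a segment $C\subseteq[0,1)$.

The players are $1,\dots,n$. Player $i$ has a workload $w_i>0$, with $\sum_i w_i=1$, and *minds* the chores in a segment $V_i\subseteq C$. An algorithm maps the reported sets and the workloads to a partition of $C$ into segments $D_1,\dots,D_n$. Player $i$ pays $c_i=|V_i\cap D_i|$. The algorithm is *proportional* if $c_i\le w_i|V_i|$ whenever $i$ reports truthfully.

For a set of players $S$, let $w_S$ and $c_S$ be the sums over its members, and let $D_S=\bigcup_{i\in S}D_i$. Define

$$W_S=C\cap\bigcap_{i\in S}V_i,\qquad E_S=C\cap\bigcap_{i\notin S}V_i,\qquad U=W_S\cap E_S .$$

These are the chores minded by all members of $S$, by all outsiders, and by everyone. Every division has total cost at least $|U|$.

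A *coalition* is a nonempty set of players. Suppose the members of $S$ submit other reports while the outsiders' reports stay fixed. A star marks quantities computed from the new reports. The coalition *manipulates* the algorithm if it can repartition $D_S^*$ among its members so that none pays more than under truthful reporting and at least one pays less. The algorithm is *$S$-proof* if this never happens. It is *strategyproof* if it is $\{i\}$-proof for every $i$.

**Lemma 1.** *An algorithm is $S$-proof if and only if $c_S\le|W_S\cap D_S^*|$ for every input and every misreport by $S$.*

Any repartition of $D_S^*$ costs at least $|W_S\cap D_S^*|$ in total, so the inequality is sufficient. If it fails, give each chore of $D_S^*\setminus W_S$ to a member who does not mind it. Then cut $W_S\cap D_S^*$ in proportion to the truthful costs. No member loses, and every member with positive cost gains. ∎

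In particular, an $S$-proof algorithm remains safe if the members of $S$ can also pay each other.

A family $\mathcal F$ of coalitions is *protectable at $w$* if, for workloads $w$, some strategyproof and proportional algorithm is $S$-proof for every $S\in\mathcal F$. It is *protectable* if this holds at every $w$.

A *hierarchy* is a rooted tree whose leaves are the players and whose internal nodes each have two children. I identify a node with the set of players below it. Every laminar family is contained in a hierarchy: add the singletons and the set of all players, and repeatedly merge two children of any node that has more than two.

## 3 The Team Rulership Algorithm

Fix a hierarchy, and number the players from left to right. For an internal node $N$, I write $A$ for its left child and $B$ for its right child. Thus $E_A=W_B\cap E_N$ and $E_B=W_A\cap E_N$.

The algorithm gives each internal node $N$ one cut $k_N$. Team $B$ *rules* the chores in $[0,k_N)$, and team $A$ rules those in $[k_N,1)$. Each chore starts at the root and moves down to a leaf by the following rule.

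> If every member of the ruling team minds the chore, it goes to the other team. Otherwise it goes to the ruling team.

This is the rule of Bei, Huzhang and Suksompong and of Francis, applied to teams. The difficulty is in placing the cuts.

The obvious method is to cut at the root and then balance each team inside the interval where it must accept refused chores. This is not even strategyproof. Measure length in units of $1/18$, take equal workloads and the teams $\{1,2\}$ and $\{3\}$, and let

$$V_1=V_3=[0,18),\qquad V_2=[0,10)\cup[12,17).$$

The root cut balances $k/2=|V_2\cap[k,18)|$, so it lies at $10$. The inner cut lies at $5$, and player 2 pays $5$. If player 2 also claims to mind $[17,18)$, the cuts move to $12$ and $6$, and player 2 pays $4$.

The remedy is to measure each team's burden from a hypothetical boundary that the team cannot influence. Each node $N$ receives two functions, $\lambda_N$ and $\rho_N$, from segments to $[0,1]$. Informally, they estimate the ends of the interval in which $N$ would bear costs if its members commonly minded a segment $Y$.

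At the root, $\lambda_N\equiv0$ and $\rho_N\equiv1$. At an internal node $N$, put

$$\ell_N=\lambda_N(W_B),\qquad r_N=\rho_N(W_A),$$

$$f_N(x)=\frac{|E_A\cap[\ell_N,x)|}{w_A},\qquad g_N(x)=\frac{|E_B\cap[x,r_N)|}{w_B}.$$

Both functions are continuous. The first is nondecreasing with $f_N(0)=0$, and the second is nonincreasing with $g_N(1)=0$.

$$\text{Let }k_N\text{ be the least }x\in[0,1]\text{ with }f_N(x)=g_N(x).$$

The children receive the functions

$$\lambda_A(Y)=\lambda_N(Y\cap W_B),\qquad \rho_B(Y)=\rho_N(Y\cap W_A),$$

$$\lambda_B(Y)=\min\{x\in[\lambda_N(Y),1]:\ |Y\cap E_N\cap[\lambda_N(Y),x)|\ge w_A\,g_N(x)\},$$

$$\rho_A(Y)=\max\{x\in[0,\rho_N(Y)]:\ |Y\cap E_N\cap[x,\rho_N(Y))|\ge w_B\,f_N(x)\}.$$

This completes the algorithm. In the example, $r_{\{1,2\}}=12$ whatever player 2 reports. The truthful cuts are $10$ and $6$, and the costs are $6$, $4$ and $5$.

Each internal node evaluates $\lambda_N$ and $\rho_N$ once, and each evaluation solves at most one equation per ancestor. The algorithm therefore solves $O(n^2)$ equations between monotone piecewise linear functions. Each function has $O(m)$ pieces, where $m\ge 1$ counts the endpoints in the input.

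The only new endpoints in the division are the $n-1$ cuts. No proportional algorithm can use fewer when $C$ is an interval that everyone minds.

No proof below depends on which solution of $f_N=g_N$ is chosen. Every argument therefore has a mirror image, obtained by reflecting both the line and the tree.

For a node $S$, let $L_S$ be the largest cut among the ancestors that have $S$ in their right child, or $0$ if there are none. Let $R_S$ be the smallest cut among those that have $S$ in their left child, or $1$ if there are none.

**Lemma 2.** *For every node $S$,*

$$E_S\cap[L_S,R_S)\subseteq D_S\qquad\text{and}\qquad c_S=|U\cap[L_S,R_S)|.$$

*The algorithm is Pareto efficient.*

At each ancestor of $S$, a chore in $E_S\cap[L_S,R_S)$ is ruled by the child not containing $S$. All members of that child mind it, so it moves toward $S$.

Now suppose a chore at $N$ lies outside $W_N$. If the ruling team keeps it, some member of that team does not mind it. If it is passed on, the whole ruling team minds it, so some member of the other team does not. Hence every chore outside $U$ ends with a player who does not mind it.

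A chore in $U$ is passed on at every node, so it reaches $S$ exactly when it lies in $[L_S,R_S)$. The total cost is $|U|$, the least possible. ∎

**Lemma 3.** *Every node $S$ has the following properties, together with their mirror images.*

1. *The functions $\lambda_S$ and $\rho_S$ do not depend on the reports of $S$. If $S$ is internal, $g_S$ does not depend on the reports of its right child.*
2. *If $Y\subseteq Y'$, then $\lambda_S(Y')\le\lambda_S(Y)$.*
3. *If $Y'$ agrees with $Y$ on $[0,\lambda_S(Y))$, then $\lambda_S(Y')=\lambda_S(Y)$.*
4. *$\lambda_S(W_S)\le L_S$. If $S$ is internal, then $\ell_S\le L_S$.*

The claims about $\lambda$ and $\rho$ are immediate at the root. Suppose they hold at $N$.

For (1), $g_N$ is built from $E_B$ and $\rho_N(W_A)$, which do not involve the reports of $B$. Likewise $f_N$ does not involve those of $A$. The claim for the children follows from their definitions.

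Properties (2) and (3) pass directly to $A$. For (2) at $B$, we have $\lambda_N(Y')\le\lambda_N(Y)$, so the point $\lambda_B(Y)$ meets the condition defining $\lambda_B(Y')$. For (3) at $B$, the inequality $\lambda_N(Y)\le\lambda_B(Y)$ gives $\lambda_N(Y')=\lambda_N(Y)$. The two defining conditions then coincide for all $x\le\lambda_B(Y)$.

For (4), property (2) gives $\ell_N\le\lambda_N(W_N)\le L_N$. Also $\lambda_A(W_A)=\lambda_N(W_N)\le L_N=L_A$. Finally, $\lambda_B(W_B)$ is the least $x\ge\ell_N$ with $f_N(x)\ge g_N(x)$. It is therefore at most $\max(\ell_N,k_N)\le L_B$. ∎

### 3.1 Proportionality

The induction has to cover hypothetical sets as well as the reported ones.

**Lemma 4.** *Let $S$ be a node, $Y$ a segment, and $\Delta=[\lambda_S(Y),\rho_S(Y))$. Then*

$$|Y\setminus\Delta|\ \ge\ \frac{1-w_S}{w_S}\,|E_S\cap\Delta|.$$

At the root, the right side is zero. Suppose the claim holds at $N$. By symmetry it is enough to prove it at $A$. Write

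$$\lambda=\lambda_A(Y),\qquad\rho=\rho_A(Y),\qquad r=\rho_N(Y),\qquad t=\frac{|E_A\cap[\lambda,\rho)|}{w_A}.$$

We may assume $\lambda<\rho$, and by definition $\rho\le r$.

Lemma 3(2) gives $\lambda=\lambda_N(Y\cap W_B)\ge\ell_N$, so $f_N(\rho)\ge t$. By the definition of $\rho_A$,

$$|Y\cap E_N\cap[\rho,r)|\ge w_Bt. \tag{1}$$

Since $E_A\subseteq E_N$, it follows that

$$|E_N\cap[\lambda,r)|\ge w_At+w_Bt=w_Nt.$$

Now splice two sets together:

$$Y'=\big(Y\cap W_B\cap[0,\rho)\big)\cup\big(Y\cap[\rho,1)\big).$$

Lemma 3(3) and its mirror image give $\lambda_N(Y')=\lambda$ and $\rho_N(Y')=r$. Applying the claim at $N$ to $Y'$,

$$|Y'\setminus[\lambda,r)|\ge(1-w_N)t. \tag{2}$$

The sets measured in (1) and (2) are disjoint subsets of $Y\setminus[\lambda,\rho)$. Their lengths sum to at least $(1-w_A)t$, as required. ∎

**Theorem 5.** *The team rulership algorithm is proportional. More generally, $c_S\le w_S|W_S|$ for every node $S$.*

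Take $Y=W_S$ in Lemma 4. By Lemma 3(4), $\Delta$ contains $[L_S,R_S)$. By Lemma 2, both $W_S\cap\Delta$ and $E_S\cap\Delta$ then have length at least $c_S$. Hence

$$|W_S|\ge c_S+\frac{1-w_S}{w_S}\,c_S=\frac{c_S}{w_S}.\qquad∎$$

### 3.2 Resistance to Collusion

Fix a node $S$ and a misreport by its members. Let

$$G=U\cap[L_S,R_S)$$

be the costly chores that $S$ receives under truthful reporting. A lie can push a cut past part of $G$. I will show that $S$ then receives at least as much other work that all its members mind.

Fix an ancestor $N$ that has $S$ in its right child. Let $N_1,\dots,N_{s-1}$ be the ancestors of $N$ that have $N$ in their right child, listed from the root down, and let $N_s=N$.

Write $A_j$ and $B_j$ for the children of $N_j$, and $Q_j$ for the set of all players to the right of $A_j$. The sets $A_1,\dots,A_j,Q_j$ partition the players, and $Q_1\supseteq\dots\supseteq Q_s\supseteq S$. Put

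$$M_j=W_{A_1\cup\dots\cup A_{j-1}},\qquad h_j=w_{A_j}\,g_{N_j}.$$

The sets $M_j$ shrink as $j$ grows, starting from $M_1=C$. For a segment $T$, define $x_0(T)=0$ and

$$x_j(T)=\min\{x\in[x_{j-1}(T),1]:\ |T\cap M_j\cap[x_{j-1}(T),x)|\ge h_j(x)\}.$$

By continuity, equality holds at the minimum. As in Lemma 3(2), enlarging $T$ cannot increase $x_j(T)$. By Lemma 3(1), the misreport changes none of $M_j$, $h_j$ or the functions $x_j$.

**Lemma 6.** *For $1\le j\le s$, in both the truthful and the starred run,*

$$\ell_{N_j}=x_{j-1}(W_{Q_j}),\qquad E_{A_j}=W_{Q_j}\cap M_j,\qquad\lambda_{B_j}(W_{B_j})=x_j(W_{Q_j}).$$

The middle identity follows from the partition of the players. For the others, walk from the root to $B_s$. Let $P$ be a node reached after $j$ steps to the right, and let $P^+$ be the set of players to its right. I claim that

$$\lambda_P(Y)=x_j(Y\cap W_{P^+}).$$

This holds at the root. A step to the left intersects $Y$ with the common set of the players who join $P^+$. A step to the right happens at $P=N_{j+1}$, where $E_P=M_{j+1}\cap W_{P^+}$, and it reproduces the definition of $x_{j+1}$.

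Taking $Y=W_{B_j}$, with $P=N_j$ and then $P=B_j$, gives the two identities. ∎

The counting in the next lemma adapts the strategyproofness argument of Francis (2022). The additional task is to show that the chores counted along hypothetical boundaries really reach $S$.

**Lemma 7.** *Suppose $G$ is nonempty and $y\le\min(k_N^*,\sup G)$. Then*

$$|W_S\cap D_S^*\cap[0,y)|\ \ge\ |G\cap[0,y)|.$$

Assume the right side is positive. Put $T=W_{Q_s}$ and $T^*=W^*_{Q_s}$, and define

$$a_j=x_j(T)\quad(0\le j\le s),\qquad b_j=\min(x_j(T^*),y)\quad(0\le j<s),\qquad b_s=y.$$

Both sequences are nondecreasing. Lemmas 6 and 3(4) give $a_s\le L_{B_s}\le L_S$. Thus $G\subseteq[a_s,1)$ and $a_s<b_s$.

*Step 1. For $1\le j\le s$,*

$$|T^*\cap M_j\cap[b_{j-1},b_j)|\le h_j(b_j). \tag{3}$$

If $b_{j-1}=y$, the left side is zero. Otherwise $b_{j-1}=x_{j-1}(T^*)$. For $j<s$, the left side is then at most $h_j(x_j(T^*))\le h_j(b_j)$. For $j=s$, Lemma 6 shows that it equals

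$$w_{A_s}f_N^*(y)\le w_{A_s}f_N^*(k_N^*)=h_s(k_N^*)\le h_s(y).$$

*Step 2. For $1\le j\le s$, if $0\le z<b_j$ then $z<k^*_{N_j}$.*

For $j=s$ this follows from $y\le k_N^*$. Let $j<s$, and suppose that $k^*_{N_j}\le z<b_j$.

The mirror image of Lemma 3(4) gives $G\subseteq E_{B_j}\cap[0,r_{N_j})$. Since $z<\sup G$, we have $h_j(z)>0$. Since $z\ge k^*_{N_j}$,

$$w_{A_j}f^*_{N_j}(z)\ge h_j(z)>0.$$

So $z>\ell^*_{N_j}$, and by Lemma 6, $z$ meets the condition defining $x_j(W^*_{Q_j})$. As $W^*_{Q_j}\subseteq T^*$, we obtain

$$z\ge x_j(W^*_{Q_j})\ge x_j(T^*)\ge b_j,$$

a contradiction.

*Step 3. Counting the concealed chores.*

Let $q$ be the largest index with $b_q\le a_q$. It exists because $a_0=b_0=0$, and $q<s$. Define

$$H=\bigcup_{j>q}M_j\cap[a_{j-1},a_j),\qquad H^*=\bigcup_{j>q}M_j\cap[b_{j-1},b_j).$$

If $j>q$ and $z\in M_j\cap[a_{j-1},a_j)$, then $b_q\le z<b_j$. Thus $z\in[b_{i-1},b_i)$ for some $q<i\le j$, and $z\in M_j\subseteq M_i$. This proves $H\subseteq H^*$.

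The set $G\cap[0,y)$ lies in $[a_s,b_s)$, in $T$, and in every $M_j$. It is therefore contained in $T\cap(H^*\setminus H)$, so

$$|T\cap H^*|\ge|T\cap H|+|G\cap[0,y)|.$$

On the other hand, (3) and the monotonicity of $h_j$ give

$$|T^*\cap H^*|\le\sum_{j>q}h_j(b_j)\le\sum_{j>q}h_j(a_j)=|T\cap H|.$$

Subtracting,

$$|(T\setminus T^*)\cap H^*|\ge|G\cap[0,y)|. \tag{4}$$

*Step 4. Every $z\in(T\setminus T^*)\cap H^*$ lies in $W_S\cap D_S^*\cap[0,y)$.*

Say $z\in M_j\cap[b_{j-1},b_j)$, so $z<y$. Everyone in $Q_s$ truly minds $z$, and in particular $z\in W_S$. Since $z\notin T^*$, some member of $S$ reports not minding it.

Follow $z$ from the root in the starred run. Whenever the child containing $S$ rules $z$, that child keeps it. The other child is always either a subset of $Q_s\setminus S$ or one of the $A_i$.

- If it is a subset of $Q_s\setminus S$, or is $A_i$ with $i<j$, all its members mind $z$. If it rules $z$, it passes $z$ toward $S$.
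- If it is $A_i$ with $i\ge j$, then $z<b_i$. Step 2 shows that $A_i$ does not rule $z$.

Hence $z$ reaches $S$. Together with (4), this proves the lemma. ∎

**Theorem 8.** *The team rulership algorithm is $S$-proof for every node $S$ of its hierarchy. In particular, it is strategyproof.*

By Lemmas 1 and 2, we must show that $|W_S\cap D_S^*|\ge|G|$. Assume $G$ is nonempty. Let $y$ be the point of $[\inf G,\sup G]$ nearest to $L_S^*$. Let $y'$ be the point of $[y,\sup G]$ nearest to $R_S^*$. I claim that

$$|W_S\cap D_S^*\cap\Delta|\ge|G\cap\Delta|$$

for each of the intervals $\Delta=[0,y)$, $[y,y')$ and $[y',1)$.

For the first interval, there is nothing to prove if $y=\inf G$. Otherwise $0<y\le L_S^*$, and Lemma 7 applies to the ancestor whose cut is $L_S^*$.

For the last interval, there is nothing to prove if $y'=\sup G$. Otherwise $R_S^*\le y'<1$, and the mirror image of Lemma 7 applies.

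If the middle interval is nonempty, it lies in $[L_S^*,R_S^*)$. The misreport does not change $E_S$, and $G\subseteq W_S\cap E_S$. Lemma 2 therefore gives $G\cap[y,y')\subseteq W_S\cap D_S^*$.

Adding the three inequalities completes the proof. ∎

## 4 Crossing Coalitions

Two coalitions *cross* if they intersect and neither contains the other. Fix workloads $w$, crossing coalitions $S$ and $S'$, a player $p\in S\cap S'$, and nonempty sets

$$I\subseteq S'\setminus S,\qquad J\subseteq S\setminus S'.$$

Suppose a proportional algorithm is proof against each of $S$, $S'$, $I$, $J$ and $\{p\}$. Efficiency is not assumed.

Take $C=[0,1)$. When everyone minds everything, proportionality forces each $D_i$ to have length $w_i$. Let $K$ be the segment that $p$ receives at this input.

For segments $Y,Z\subseteq K$, let $(Y,Z)$ denote the following input:

- player $p$ minds $C\setminus K$;
- the members of $I$ mind $C\setminus Y$;
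- the members of $J$ mind $C\setminus Z$;
- everyone else minds $C$.

Let $u_i(Y,Z)=w_i-c_i$ be the saving of player $i$ at this input, and sum over sets of players as before. Everyone minds $C\setminus K$, so the savings total at most $|K|$. Proportionality gives

$$u_i\ge0,\qquad u_I(Y,Z)\ge w_I|Y|,\qquad u_J(Y,Z)\ge w_J|Z|. \tag{5}$$

At $(\emptyset,\emptyset)$, player $p$ could report $C$ and pay nothing. So at that input $u_p=|K|$, and every other saving is zero.

A protected coalition that contains $p$ has common set $C\setminus K$ at all these inputs. By Lemma 1, used in both directions, its cost is the same at any two of them that differ only in its own members' reports. Thus $u_S$ does not depend on $Z$, and $u_{S'}$ does not depend on $Y$. Define

$$\alpha(Y)=|K|-u_S(Y,Z),\qquad\beta(Z)=|K|-u_{S'}(Y,Z).$$

Then $\alpha(\emptyset)=\beta(\emptyset)=0$. Since $I$ lies outside $S$ and $J$ lies outside $S'$,

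$$u_I(Y,Z)\le\alpha(Y),\qquad u_J(Y,Z)\le\beta(Z). \tag{6}$$

Call the players of $(S\setminus S')\cup(S'\setminus S)$ who are in neither $I$ nor $J$ *bystanders*. Suppose their total saving is at most $\varepsilon$ at every input $(Y,Z)$. Put

$$\Phi(Y,Z)=u_I(Y,Z)+\beta(Z),\qquad\Psi(Y,Z)=u_J(Y,Z)+\alpha(Y).$$

Because $\beta-\alpha=u_{S\setminus S'}-u_{S'\setminus S}$,

$$|\Phi-\Psi|\le\varepsilon. \tag{7}$$

Finally, let $Y'\subseteq Y$. At $(Y',Z)$, the coalition $I$ could report as at $(Y,Z)$. Lemma 1 gives

$$u_I(Y',Z)\ge u_I(Y,Z)-|(Y\setminus Y')\cap D_I(Y,Z)|. \tag{8}$$

The corresponding inequality holds for $J$.

Write $\mu(X)=\max(\alpha(X),\beta(X))$. Let $\delta=\min(w_I,w_J)$, and let $d$ be an integer with $d\delta\ge4$. The next lemma says that $\mu$ is bounded by length and yet grows whenever a segment is suitably split.

**Lemma 9.** *Every segment $X\subseteq K$ satisfies $0\le\mu(X)\le|X|+\varepsilon$. It also has a partition into segments $Y$ and $Z$ with*

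$$\mu(Y)+\mu(Z)\ge\mu(X)+\frac{\delta}{2}|X|-(2d+1)\varepsilon.$$

Nonnegativity follows from (5) and (6). By (7), and then (8) with $Y'=\emptyset$,

$$\alpha(X)\le\Psi(X,\emptyset)\le u_I(X,\emptyset)+\varepsilon\le|X|+\varepsilon.$$

The bound on $\beta$ is symmetric.

To find the partition, start from $Y=Z=X$. By (5) and (7),

$$\Phi(X,X)\ge\mu(X)+\delta|X|-\varepsilon.$$

Repeat the following operation $d$ times. At the current input, one of $I$ and $J$ receives at most half of $Y\cap Z$. Remove from that coalition's set, $Y$ or $Z$, the part of $Y\cap Z$ it does not receive. This preserves $Y\cup Z=X$ and at least halves the overlap.

If $Y$ shrinks, (8) shows that $\Phi$ does not fall. If $Z$ shrinks, $\Psi$ does not fall, so by (7), $\Phi$ falls by at most $2\varepsilon$.

After $d$ operations, remove the remaining overlap from $Y$. By (8), this lowers $\Phi$ by at most $2^{-d}|X|\le\delta|X|/2$. The sets now partition $X$, and (6) gives

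$$\mu(Y)+\mu(Z)\ge\Phi(Y,Z)\ge\mu(X)+\frac\delta2|X|-(2d+1)\varepsilon.\qquad∎$$

**Lemma 10.** *Under the assumptions above,*

$$\varepsilon\ge\frac{w_p}{2^{d+1}(d+1)}.$$

Split $K$ by Lemma 9, then split both parts, and continue for $d$ generations. There are fewer than $2^d$ splits, and each generation has total length $|K|$. The sum of $\mu$ over the $2^d$ final parts is therefore at least

$$\frac{d\delta}{2}|K|-2^d(2d+1)\varepsilon\ \ge\ 2|K|-2^d(2d+1)\varepsilon.$$

The same sum is at most $|K|+2^d\varepsilon$. Since $|K|=w_p$, the claim follows. ∎

**Theorem 11.** *A family of coalitions is protectable, that is, protectable at every choice of workloads, if and only if it is laminar.*

A laminar family lies in a hierarchy, so Theorems 5 and 8 apply.

Suppose instead that the family contains crossing coalitions $S$ and $S'$. Choose $p\in S\cap S'$, $i\in S'\setminus S$ and $j\in S\setminus S'$, and take $I=\{i\}$ and $J=\{j\}$. Let $w_i=w_j=1/3$. Give each player other than $i$, $j$ and $p$ the workload $10^{-6}/n$, and give $p$ the remainder, which exceeds $1/4$.

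No player saves more than their workload, so we may take $\varepsilon=10^{-6}$. Lemma 10 with $d=12$ requires $\varepsilon\ge1/425984$, a contradiction. ∎

The small workloads served only to limit the bystanders' savings. In the next two cases they are unnecessary.

**Theorem 12.** *Fix any workloads $w$.*

1. *A family of two-player coalitions is protectable at $w$ if and only if no two of them share a player.*
2. *The nodes of any hierarchy form a maximal family protectable at $w$.*

The positive statements follow from Theorems 5 and 8.

For (1), two distinct pairs $\{p,j\}$ and $\{p,i\}$ have no bystanders when $I=\{i\}$ and $J=\{j\}$. So we may take $\varepsilon=0$, contradicting Lemma 10.

For (2), suppose a strategyproof and proportional algorithm protects every node and also a coalition $S'$ that is not a node. Call the maximal nodes contained in $S'$ *blocks*. They partition $S'$, and there are at least two. Let $P$ be a minimal node containing at least two blocks. Each child of $P$ then contains exactly one block. Call these blocks $I$ and $I'$, so that $S'\cap P=I\cup I'$.

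They cannot both be children of $P$, since then $P\subseteq S'$. Say $I'$ is not a child of $P$. Let $J$ be its sibling, let $S=I'\cup J$ be its parent, and choose $p\in I'$. The node $S$ lies in the same child of $P$ as $I'$. Hence $S\setminus S'=J$ and $I\subseteq S'\setminus S$, and the bystanders are the players of $S'\setminus P$.

The protected coalition $P$ contains $p$, $I$ and $J$. Its saving is therefore the same at every $(Y,Z)$, namely $|K|$. So nobody outside $P$ saves anything. Again we may take $\varepsilon=0$, contradicting Lemma 10. ∎

One might hope to protect every coalition by forbidding the trading of chores. This fails as long as players can pay each other. The proof borrows the uncountability argument that Bei, Huzhang and Suksompong (2020) used to rule out anonymous algorithms.

**Theorem 13.** *Let $n\ge3$ and fix any workloads. Under every strategyproof and proportional algorithm, there is an input at which some $n-1$ players can lower their total cost by misreporting, without trading any chores.*

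Suppose not. Take $C=[0,1)$, and for $s\in(0,1)$ let $D(s)$ be the division when everyone minds $[s,1)$. Each player $i$ then pays exactly $w_i(1-s)$.

A division has finitely many intervals. So for each $s$ there is a positive integer $m$ such that each of $(s-1/m,s)$ and $(s,s+1/m)$ goes to a single player in $D(s)$. Some $m$ serves infinitely many values of $s$. Choose two of them, with $s<t<s+1/m$.

The interval $(s,t)$ goes to a single player in $D(s)$ and to a single player in $D(t)$. Let $i$ be neither of these players. Consider the input where $i$ minds $[s,1)$ and everyone else minds $[t,1)$.

By reporting $[t,1)$, player $i$ would pay $w_i(1-t)$. By all reporting $[s,1)$, the others would together pay $(1-w_i)(1-s)-(t-s)$. The truthful costs therefore total at most

$$w_i(1-t)+(1-w_i)(1-s)-(t-s)=1-t-w_i(t-s).$$

But everyone minds $[t,1)$, so the total is at least $1-t$. ∎

## 5 Discussion

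The designer has to choose whom to guard against. Couples within households within buildings can all be handled at once, at no cost in efficiency. A player who can deal both with a spouse and with a colleague already makes full protection impossible.

The obstruction comes from determinism. Suppose each chore outside $U$ goes to someone who does not mind it, and all of $U$ goes to player $i$ with probability $w_i$. A truthful coalition $S$ pays $w_S|U|$ in expectation. Whatever it reports, it receives each chore of $U$ with probability at least $w_S$, so it cannot lower its expected total cost. This lottery is proportional only in expectation.

Two questions remain open. First, the negative half of Theorem 11 chooses the workloads. I do not know whether every non-laminar family fails at equal workloads; Theorem 12 settles this for families of pairs and for families containing a hierarchy. Second, my impossibility results let colluders compensate one another, with chores or with money. They do not decide whether a proportional chore division algorithm can be group strategyproof in the sense of Aziz and Ye (2014), where no compensation is allowed.

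## References

H. Aziz and C. Ye. Cake cutting algorithms for piecewise constant and piecewise uniform valuations. *WINE*, 2014. arXiv:1307.2908.

X. Bei, G. Huzhang and W. Suksompong. Truthful fair division without free disposal. *Social Choice and Welfare* 55:523–545, 2020.

X. Bu, J. Song and B. Tao. On existence of truthful fair cake cutting mechanisms. *Artificial Intelligence*, 2023. arXiv:2104.07387.

Y. Chen, J. K. Lai, D. C. Parkes and A. D. Procaccia. Truth, justice, and cake cutting. *Games and Economic Behavior* 77:284–297, 2013.

D. Francis. Strategyproof and proportional chore division for piecewise uniform preferences. arXiv:2204.00456, 2022.

B.-G. Ju. Coalitional manipulation on networks. University of Kansas Working Paper 200410, 2004.

S. Pápai. Strategyproof assignment by hierarchical exchange. *Econometrica* 68:1403–1433, 2000.

J. Schummer. Manipulation through bribes. *Journal of Economic Theory* 91:180–198, 2000.
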